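# A Komlós–Major–Tusnády Theorem for Vector Martingales via Cumulative Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for a single nonstationary time series, such as the dynamic generalized covariance measure (dGCM), are calibrated with a Gaussian process that matches only a cumulative covariance. We study how accurate an approximation such a match provides. For a continuous martingale in any dimension, we construct a Gaussian coupling whose error is controlled by a multiscale discrepancy between its quadratic variation and a deterministic cumulative covariance. The constant is absolute, and no mixing condition or causal representation is assumed.

This yields a Komlós–Major–Tusnády theorem for martingales. In any fixed dimension, partial sums of $n$ bounded martingale differences with nonrandom, uniformly well-conditioned conditional covariances admit a Gaussian coupling with the optimal error $O_{\mathbb P}(\log n)$. To our knowledge, earlier bounds for general martingales stopped at $n^{1/4}$, even in one dimension. The logarithmic rate extends to bounded, nondegenerate time series whose future sums have nearly constant conditional means and covariances. With no eigenvalue assumption, we also extend Strassen's bound, for up to four moments, to every dimension, and we sharpen the Gaussian comparison used to calibrate dGCM.

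## 1 Introduction

A strong Gaussian approximation places a partial sum process and a Gaussian process on one probability space so that their paths are close. For bounded iid variables, Komlós, Major, and Tusnády [KMT75] (henceforth KMT) obtained the optimal error $\log n$, and Zaitsev [Zai98] extended this to vectors. Optimal rates under dependence are known for processes with additional structure. Examples include geometrically ergodic Markov chains [MR15] and causal functions of iid inputs [BLW14; KW20; BKW24]. See also [Sha26] on dependence conditions for stationary processes.

**The martingale barrier.** General martingales have no such structure, since the shape of each increment may depend on the whole past. The standard tool is Strassen's version of the Skorokhod embedding [Str67; HH80]. Its error is the square root of the error of a random clock, which limits it to $n^{1/4}$.

For vector martingales, even this tool is missing [MP90]. Other methods give polynomial rates [Ebe86], including rates near $n^{1/q}$ for stationary increments with $q\le3$ moments [CDM21]. Couplings of Yurinskii type are developed in [CMU25; CMU26]. We are not aware of an earlier logarithmic bound for martingale differences that restricts only their size and their first two conditional moments.

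**Limitations of the existing literature.** Our question comes from the dGCM test of Wieck-Sosa, Haddad, and Ramdas [WHR25], which extends the conditional independence test of Shah and Peters [SP20] to one realization of a nonstationary process. It simulates Gaussian vectors with rank-one covariance estimates. These estimates are individually inconsistent, and only their running sum is accurate.

The justification rests on a comparison of Mies and Steland [MS23, Proposition 4.2], restated as Lemma B.4 of [WHR25]. Consider two Gaussian partial sum processes of fixed dimension with bounded increment covariances. If their cumulative covariances differ by order $\sqrt n$, that comparison gives a coupling error of $n^{3/8}$, up to logarithms.

**Our contributions.** We treat the martingale problem and the comparison problem together.

1. Theorem 3.1 bounds the coupling error of a continuous vector martingale by a discrepancy of cumulative covariances. At each time and in each direction, the bound involves neither the dimension nor an additional logarithm.
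2. Theorem 3.2(i) treats martingale differences. For nonrandom, uniformly well-conditioned conditional covariances in fixed dimension, the error is $\log n$ for bounded increments and $n^{1/q}\log n$ for increments with uniformly bounded $q$th moments, for every $q>2$. Random conditional covariances contribute their discrepancy.
3. Theorem 3.2(ii) gives Strassen's bound for $2<q\le4$ in every dimension, without eigenvalue conditions.
4. Corollary 4.1 improves the $n^{3/8}$ above to $n^{1/4}$, up to logarithms. The error is $\log n$ if one process is uniformly nondegenerate and the covariances differ by $O(\sqrt{|I|})$ on every interval $I$.

Adding Gaussian noise to make one terminal variance deterministic is a classical device [Bol82]. Comparing a vector sum with a Gaussian through a continuous martingale follows [EMZ20], and the sum of squared errors over dyadic scales goes back to [KMT75]. Our additions are a backward construction that completes all times consistently and a predictable correction of the covariance at every scale.

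**Paper outline.** Section 2 defines the discrepancy and explains the construction. Section 3 states the main results, Section 4 gives applications, and Section 5 discusses sharpness. Section 6 lists open questions. Auxiliary lemmas are in Section A, and the remaining proofs are in Section B.

## 2 The Covariance Discrepancy

### 2.1 Setting and notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants. For continuous vector martingales, $\langle M,N\rangle$ is the matrix of covariations and $\langle M\rangle=\langle M,M\rangle$. Continuous-time filtrations satisfy the usual conditions. A coupling may be realized on a new probability space.

For a sequence $Y_1,\dots,Y_n$, let $\operatorname{lin}(Y)$ be the piecewise linear path on $[0,n]$ with value $\sum_{j\le k}Y_j$ at each integer $k$. For an interval $I$, put $Y(I)=\sum_{k\in I}Y_k$. For a path $\Delta$ and $I=(s,t]$, put $\Delta(I)=\Delta_t-\Delta_s$.

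Fix deterministic positive semidefinite $d\times d$ matrices $\Sigma_1,\dots,\Sigma_n$. Define the cumulative covariance, the clock, and the condition number by

$$Q=\operatorname{lin}(\Sigma),\qquad v=\operatorname{lin}(\lambda_{\min}(\Sigma)),\qquad \kappa=\max_k\frac{\lambda_{\max}(\Sigma_k)}{\lambda_{\min}(\Sigma_k)}\in[1,\infty],$$

with $0/0=1$. In one dimension, $\kappa=1$. Throughout, $G_0=0$ and $G_1,\dots,G_n$ has independent increments $G_k-G_{k-1}\sim\mathcal N(0,\Sigma_k)$. For $\eta\in(0,1)$, put $L=\log(2nd/\eta)$.

### 2.2 The discrepancy

Let $\Delta$ be a continuous path of symmetric matrices with $\Delta_0=0$. Its largest change over a look-back window of clock length $r$ is

$$\omega(s,r)=\sup\{\|\Delta_s-\Delta_{s'}\|:\ 0\le s'\le s,\ v_s-v_{s'}\le r\}.$$

**Definition 2.1 (Covariance discrepancy).** Define $\mathsf D(\Delta)\ge0$ by letting $\mathsf D(\Delta)^2$ be the infimum of all $\lambda>0$ such that

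$$\sup_{s\le n}\int_\lambda^\infty\frac{\omega(s,r)^2}{r^2}\,dr\le\lambda.\tag{1}$$

**Lemma 2.1.** *The discrepancy has the following properties.*

*(a) If $\lambda>0$ and $\lambda\ge\mathsf D(\Delta)^2$, then (1) holds and $\omega(s,r)\le\sqrt{\lambda r}$ for $r\ge\lambda$. In particular, $\|\Delta(I)\|\le\lambda+\sqrt{\lambda v(I)}$ for all $I$.*

*(b) $\mathsf D(\Delta)^2\le2\sup_s\|\Delta_s\|$.*

*(c) $\mathsf D(\Delta+\Delta')\le\mathsf D(\Delta)+\mathsf D(\Delta')$.*

*(d) If $\|\Delta(I)\|\le\delta^2+\delta\sqrt{v(I)}$ for all $I$, then $\mathsf D(\Delta)^2\le C\delta^2\log(2+v_n/\delta^2)$.*

Part (b) applies even when every $\Sigma_k$ is singular. Part (d) shows that square-root fluctuations cost only a logarithm when the clock is running.

### 2.3 Main ideas of the construction

The first idea is a substitute for time change in several dimensions.

**Theorem 2.1 (Embedding).** *Let $M$ be a continuous $\mathbb R^d$-valued local martingale with $M_0=0$. Let $0\preceq\Gamma_0\preceq\dots\preceq\Gamma_n$ be deterministic, with $\langle M\rangle_k\preceq\Gamma_k$ almost surely. On an extension of the probability space, there is a centered Gaussian sequence $\tilde G$ with $\operatorname{Cov}(\tilde G_k,\tilde G_l)=\Gamma_{k\wedge l}$ such that*

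$$\tilde G_k-M_k\mid\mathcal F_k\ \sim\ \mathcal N(0,\Gamma_k-\langle M\rangle_k)\qquad\text{for every }k.$$

In one dimension, this follows by reading a Brownian motion at the times $\langle M\rangle_k$ and $\Gamma_k$. In general, we draw $\tilde G_n$ first and then fill in the earlier values backward. The added noise does not accumulate.

Theorem 2.1 still pays the square root of the covariance error. The second idea removes most of that error beforehand. A covariance error $D$ can be cancelled by slightly reweighting later increments over a window of clock length $m$. This moves the path by about $\|D\|/\sqrt m$. The construction has three steps:

1. Expand $\langle M\rangle-Q$ over dyadic scales, delaying each coefficient so that it is known before it is needed.
2. For each target time, cancel the relevant coefficients by predictable reweighting.
3. Complete the corrected martingales backward to one Gaussian process.

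The integral in (1) bounds the total squared cost of the second step.

## 3 Assumptions and the Main Theoretical Results

### 3.1 Continuous martingales

**Theorem 3.1.** *Let $M$ be a continuous $\mathbb R^d$-valued local martingale on $[0,n]$ with $M_0=0$. For every $\delta>0$, there is a coupling of $M$ and $G$ such that, for all $k\le n$ and $u\in\mathbb R^d$,*

$$\mathbb E\Big[\exp\{u^\top(M_k-G_k)\};\ \mathsf D(\langle M\rangle-Q)\le\delta\Big]\le\exp(C\delta^2|u|^2).$$

### 3.2 Martingale differences

**Assumption 3.1 (Martingale differences).** *The vectors $X_1,\dots,X_n\in\mathbb R^d$ are square integrable and adapted to $(\mathcal F_k)$, with $\mathbb E(X_k\mid\mathcal F_{k-1})=0$.*

Write $S_k=\sum_{j\le k}X_j$ and $V_k=\mathbb E(X_kX_k^\top\mid\mathcal F_{k-1})$. For $\delta,b>0$, define

$$\pi(\delta)=\mathbb P\{\mathsf D(\operatorname{lin}(V)-Q)>\delta\},$$

$$\ell_2(b)=b^{-2}\sum_k\mathbb E[|X_k|^2;|X_k|>b],\qquad \ell_4(b)=b^{-4}\sum_k\mathbb E[|X_k|^4;|X_k|\le b].$$

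**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Fix $\delta,b>0$ and $\eta\in(0,1)$.*

*(i) If $\kappa<\infty$, there is a coupling such that*

$$\mathbb P\Big(\max_k|S_k-G_k|_\infty>C\big\{\delta\sqrt L+\sqrt\kappa\,b\log(2d)L\big\}\Big)\le\eta+\pi(\delta)+2\ell_2(b).$$

*(ii) For arbitrary $\Sigma_1,\dots,\Sigma_n$, there is a coupling such that*

$$\mathbb P\Big(\max_k|S_k-G_k|_\infty>C(\delta+b)\sqrt L\Big)\le\eta+\pi(\delta)+2\ell_2(b)+C\ell_4(b).$$

The couplings may depend on $n,\delta,b,\eta$. Because the constants are absolute, the bounds are distribution-uniform and apply to triangular arrays. Taking $\delta=b$ in (i) gives the following.

**Corollary 3.1 (KMT for martingales).** *Under Assumption 3.1, suppose that $|X_k|\le b$, $V_k=\Sigma_k$, and $\kappa<\infty$. For each $\eta\in(0,1)$, there is a coupling such that, with probability at least $1-\eta$,*

$$\max_k|S_k-G_k|_\infty\le C\sqrt\kappa\,b\log(2d)\log(2nd/\eta).$$

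*For $d=1$, the bound is $Cb\log(2n/\eta)$, whatever the variances.*

For unbounded increments with $\mathbb E|X_k|^q\le1$ and $q>2$, take $b=(n/\eta)^{1/q}$. Then $\ell_2(b)\le\eta$, so (i) gives $O_{\mathbb P}(n^{1/q}\log n)$ when $V_k=\Sigma_k$ and $d,\kappa$ are bounded.

If $q\le4$, we also have $\ell_4(b)\le\eta$. Suppose that $\max_k\|V((0,k])-Q_k\|=O_{\mathbb P}(a_n)$. Then (ii) and Lemma 2.1(b) give the Strassen-type bound

$$\max_k|S_k-G_k|_\infty=O_{\mathbb P}\Big(\big(\sqrt{a_n}+n^{1/q}\big)\sqrt{\log(2nd)}\Big)$$

for any $d=d_n$ and any covariance matrices.

## 4 Applications

### 4.1 Gaussian comparison

**Corollary 4.1.** *Let $G'$ start at zero and have independent $\mathcal N(0,\Sigma'_k)$ increments. Put $Q'=\operatorname{lin}(\Sigma')$ and $\mathsf D=\mathsf D(Q'-Q)$. There is a coupling such that*

$$\mathbb E\max_k|G_k-G'_k|_\infty^2\le C\mathsf D^2\log(2nd),\qquad \mathbb E\max_k|G_k-G'_k|^2\le C\mathsf D^2(d+\log n).$$

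*Moreover, $\mathsf D^2\le2\max_k\|Q'_k-Q_k\|$.*

The Euclidean bound in [MS23] is $C\log(n)(\sqrt{n\delta_{\rm tr}\rho}+\rho)$, where $\delta_{\rm tr}=\max_k\|Q'_k-Q_k\|_{\rm tr}$ and $\rho=\max_k\operatorname{tr}\Sigma_k$. Corollary 4.1 removes the power of $n$. Its Euclidean version carries a factor $d$, so the earlier bound can still be better in that norm when $d$ is large.

### 4.2 Calibration of dGCM

Let $X_k$ be the vector of regression error products in the dGCM test, and let $\hat X_k$ be the vector of residual products. Assumption 3.1 holds, for example, when the two bounded errors are centered and independent given the past and the current covariates.

With lag-window size one, the unnormalized maximum-norm statistic and its simulated version are

$$\hat T=\max_k\Big|\sum_{j\le k}\hat X_j\Big|_\infty,\qquad \hat T^*=\max_k\Big|\sum_{j\le k}e_j\hat X_j\Big|_\infty,$$

where the $e_j$ are iid standard normal and independent of the data. Let $\hat c$ be the conditional $1-\alpha$ quantile of $\hat T^*$.

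**Corollary 4.2.** *Under Assumption 3.1, suppose that $|X_k|\le b$, $\kappa<\infty$, and $\pi(\delta)\le\eta$. Suppose also that, with probability at least $1-\eta$,*

$$\max_k\Big|\sum_{j\le k}(\hat X_j-X_j)\Big|_\infty\le\epsilon,\qquad \max_{i\le d}\sum_k(\hat X_{k,i}-X_{k,i})^2\le\epsilon^2.\tag{2}$$

*Then $\mathbb P(\hat T>\hat c+\tau)\le\alpha+7\eta$, where*

$$\tau=C\{(\delta+\epsilon)\sqrt L+\sqrt\kappa\,b\log(2d)L\}.$$

Take $\eta=1/n$, with $b,d,\kappa$ bounded and $\delta=O(\sqrt{\log n})$. Apart from regression error, the offset for $\hat T/\sqrt n$ is then $O(n^{-1/2}\log n)$. Condition (13) of [WHR25] requires an offset larger than $n^{-1/12}$, although their theorem also allows autocorrelated error products.

### 4.3 Autocorrelated time series

Let $W_1,\dots,W_n$ be centered and adapted, and put $T_j=\sum_{k>j}W_k$. The next condition is of the type used by Eberlein [Ebe86].

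**Assumption 4.1 (Bounded forecasts and nondegeneracy).** *There are constants $0<\sigma\le b$ with $n\ge20b^2/\sigma^2$ such that, almost surely and for all $j$ and $k$,*

$$|W_k|\le b,\qquad |\mathbb E(T_j\mid\mathcal F_j)|\le b,\qquad \|\operatorname{Cov}(T_j\mid\mathcal F_j)-\mathbb E\operatorname{Cov}(T_j\mid\mathcal F_j)\|\le b^2.$$

*In addition, $\operatorname{Cov}(W(I))\succeq(\sigma^2|I|-b^2)\mathrm{Id}$ for all integer intervals $I$.*

**Corollary 4.3.** *Under Assumption 4.1, there are deterministic matrices $\Sigma_k$ with the following property. For each $\eta\in(0,1)$, some coupling satisfies, with probability at least $1-2\eta$,*

$$\max_k\Big|\sum_{j\le k}W_j-G_k\Big|_\infty\le C\,\frac{b^2}{\sigma}\log(2d)\log(2nd/\eta).$$

For example, suppose that $|W_k|\le B$ and the sequence is $\phi$-mixing with $\sum_h h\phi(h)<\infty$. Set $\phi(0)=1$. For $j<k\le l$, we have $|\mathbb E(W_k\mid\mathcal F_j)|\le2B\phi(k-j)$ and

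$$\|\mathbb E(W_kW_l^\top\mid\mathcal F_j)-\mathbb EW_kW_l^\top\|\le4B^2\min\{\phi(k-j),\phi(l-k)\}.$$

Summing verifies the forecast conditions with $b$ independent of $n$. In fixed dimension, every such sequence satisfying the nondegeneracy condition therefore has error $O_{\mathbb P}(\log n)$. Stationarity is not needed.

## 5 Sharpness

**The logarithmic rate.** The usual Erdős–Rényi argument shows that Corollary 3.1 has the optimal order in $n$. Take independent signs and blocks of length $r=\lfloor\frac12\log n\rfloor$. Each block sum is at most $r$. The largest Gaussian block sum is $(2+o_{\mathbb P}(1))r$. Every coupling therefore has error at least $(\frac14+o_{\mathbb P}(1))\log n$.

**Necessity of the discrepancy for Gaussian comparison.** In Corollary 4.1, suppose that $\kappa<\infty$ and some coupling has $\|u^\top(G_k-G'_k)\|_{L^2}\le\epsilon$ for all $k$ and all unit $u$. Comparing standard deviations of increments gives

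$$\|Q'(I)-Q(I)\|\le4\epsilon^2+4\epsilon\sqrt{\kappa v(I)}$$

on integer intervals. By linearity within each step, three times this bound holds on all intervals. Lemma 2.1(d) yields

$$\mathsf D^2\le C\kappa\epsilon^2\log(2+v_n/\epsilon^2).$$

Thus, for bounded $\kappa$, Corollary 4.1 is sharp in the maximum norm up to logarithms for every pair of processes.

**Why the clock uses the smallest eigenvalue.** Take $d=2$, $\Sigma_k=\operatorname{diag}(n^2,1)$, and $\Sigma'_k=w_kw_k^\top$ with $w_k=(n,(-1)^k)^\top$. For every unit $u$ and every interval $I$,

$$|u^\top(Q'-Q)(I)u|\le2\sqrt{u^\top Q(I)u}.$$

Each scalar projection can therefore be coupled with error $O(\log n)$. However, the functional

$$f(x)=x_{n,2}-\frac1n\sum_k(-1)^k(x_{k,1}-x_{k-1,1})$$

satisfies $|f(x)|\le3\max_k|x_k|_\infty$, $f(G')=0$, and $f(G)\sim\mathcal N(0,2n)$. Every joint coupling has $\mathbb E\max_k|G_k-G'_k|_\infty^2\ge2n/9$. Since $\mathsf D^2\le2n$, Corollary 4.1 is sharp here up to a logarithm, and scalar projections miss the obstruction.

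## 6 Future Work

We do not know whether the factor $\sqrt\kappa$ in Corollary 3.1 is necessary. We also have not constructed a single coupling that works for every $\eta$. On the statistical side, Corollary 4.2 is restricted to martingale-difference error products. Extending it requires a bound on the discrepancy of the lag-window covariance estimator.

## A Auxiliary Lemmas

### A.1 Backward completion

**Lemma A.1.** *Let $M^{(0)},\dots,M^{(n)}$ be continuous $\mathbb R^d$-valued local martingales starting at zero. Let $(\Gamma_{kl})_{0\le k,l\le n}$ be a deterministic symmetric block matrix. Suppose that, for $j=0,\dots,n$,*

$$R^{(j)}=\big(\Gamma_{kl}-\langle M^{(k)},M^{(l)}\rangle_j\big)_{k,l\ge j}\succeq0\quad\text{almost surely}.\tag{3}$$

*On an extension, there is $\tilde G\sim\mathcal N(0,\Gamma)$ such that, for every $j$,*

$$(\tilde G_k)_{k\ge j}\mid\mathcal F_j\ \sim\ \mathcal N\big((M^{(k)}_j)_{k\ge j},R^{(j)}\big).\tag{4}$$

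**Proof of Lemma A.1:** Use independent randomness to draw $\tilde G_n$ according to (4). Suppose that $(\tilde G_k)_{k\ge j}$ has been constructed and satisfies (4), where $j\ge1$. Stack $(M^{(k)})_{k\ge j}$ into one martingale $\mathbf M$, and let $\boldsymbol\Gamma$ be the corresponding submatrix of $\Gamma$. For each deterministic $\xi$, Itô's formula shows that

$$\exp\Big\{i\xi^\top\mathbf M_s-\tfrac12\xi^\top(\boldsymbol\Gamma-\langle\mathbf M\rangle_s)\xi\Big\},\qquad s\le j,$$

is a local martingale. Its modulus is at most one, since $\boldsymbol\Gamma-\langle\mathbf M\rangle_s\succeq R^{(j)}\succeq0$. It is therefore a martingale.

By (4), its value at time $j$ is the conditional characteristic function of $(\tilde G_k)_{k\ge j}$. Hence, given $\mathcal F_{j-1}$, this vector has law $\mathcal N(\mathbf M_{j-1},\boldsymbol\Gamma-\langle\mathbf M\rangle_{j-1})$.

This is a marginal of the Gaussian law required by (4) at index $j-1$. That law exists by (3). Draw $\tilde G_{j-1}$ from its conditional distribution given the coordinates already constructed, using fresh randomness. This completes the induction. At $j=0$, (4) says that $\tilde G\sim\mathcal N(0,\Gamma)$. □

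### A.2 Predictable reweighting

**Lemma A.2.** *Let $M$ be as in Theorem 3.1, and suppose that $\Delta=\langle M\rangle-Q$ satisfies $\mathsf D(\Delta)\le1$ almost surely. Let $(s_0,s_1]$ be a deterministic interval of clock length $m\ge81$. There is a martingale $N=\int a\,dM$, with predictable matrix integrand supported on this interval, such that*

$$\|\langle N\rangle_n\|\le\frac9m,\qquad \sup_s\|\langle N,M\rangle_s\|\le6,\qquad \|\langle N,M\rangle_{s_1}-\mathrm{Id}\|\le27m^{-3/4}.$$

**Proof of Lemma A.2:** Divide the interval into three consecutive parts of clock length $m/3$. On a part starting at $t$, set $q_s=\Sigma_{\lceil s\rceil}$ and

$$B_s=2\sqrt m\,\mathrm{Id}-(\Delta_s-\Delta_t),\qquad w_s=\frac3m\dot v_s\,q_s^{-1},$$

with $w_s=0$ when $\dot v_s=0$. Lemma 2.1(a) gives $\sqrt m\,\mathrm{Id}\preceq B_s\preceq3\sqrt m\,\mathrm{Id}$.

Let $\beta$ solve the pathwise linear equation

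$$\dot\beta=(w-\beta)qB^{-1},\qquad\beta_t=0.$$

The solution is continuous and adapted. Since $dB=q\,ds-d\langle M\rangle$, the product rule gives

$$d(\beta B)=wq\,ds-\beta\,d\langle M\rangle,\tag{5}$$

$$d(\beta B\beta^\top)=\{wqw^\top-(w-\beta)q(w-\beta)^\top\}\,ds-\beta\,d\langle M\rangle\beta^\top.\tag{6}$$

Over the whole part, $\int wq\,ds=\mathrm{Id}$ and $\int wqw^\top ds\preceq(3/m)\mathrm{Id}$. Thus (6) implies

$$\beta_sB_s\beta_s^\top+\int_t^s\beta\,d\langle M\rangle\beta^\top\preceq\frac3m\mathrm{Id},\qquad\text{and hence}\qquad\|\beta_sB_s\|\le3m^{-1/4}\le1.$$

By (5), the partial integrals $\int_t^s\beta\,d\langle M\rangle$ have norm at most $2$. The integral over the whole part is $\mathrm{Id}-E$, where $\|E\|\le3m^{-1/4}$ and $E$ is known at the end of the part.

Denote these objects on the three parts by $\beta^{(i)}$ and $E_i$. Take $a$ to be $\beta^{(1)}$, $E_1\beta^{(2)}$, and $E_1E_2\beta^{(3)}$, respectively. The first two claims follow by summing over the parts. The last follows because $\int a\,d\langle M\rangle=\mathrm{Id}-E_1E_2E_3$. □

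### A.3 Discrepancy of a matrix martingale

Write $\mathbb E_k=\mathbb E(\cdot\mid\mathcal F_k)$. We use the following form of [Tro11, Theorem 2.3]. Let $Y_k$ be adapted symmetric $d\times d$ matrices and let $H_k\succeq0$ be predictable. Suppose that $\mathbb E_{k-1}e^{\theta Y_k}\preceq\mathrm{Id}+\theta^2H_k$ for $|\theta|\le\theta_0$, and that $\|H((i,j])\|\le w$ almost surely. Then, for $0<\theta\le\theta_0$,

$$\mathbb P\Big(\max_{i<k\le j}\|Y((i,k])\|\ge t\ \Big|\ \mathcal F_i\Big)\le2d\,e^{-\theta t+\theta^2w}.\tag{7}$$

**Lemma A.3.** *Suppose that $v_k-v_{k-1}\le\lambda_0$ for all $k$. Let $Y_k,H_k$ be as above, with $\theta_0=1/K$ and $\|H(I)\|\le K(v(I)+\lambda_0)$ almost surely on all integer intervals. With probability at least $1-\eta$,*

$$\mathsf D(\operatorname{lin}(Y))^2\le C\{\lambda_0+K\log(2d)L\}.$$

**Proof of Lemma A.3:** Fix $\lambda\ge\lambda_0$ and $k\le n$, and put $r_l=2^l\lambda$. Let $j_{-1}=k$. For $l\ge0$, let $j_l$ be the least $j\ge0$ with $v_k-v_j\le r_l$. The intervals $(j_l,j_{l-1}]$ are disjoint, and at most $J=\lceil\log_2n\rceil+1$ are nonempty. Define

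$$O_l=\max_{j_l\le j\le j_{l-1}}\|Y((j_l,j])\|.$$

Take $s\in[k-1,k]$ and $r\in[r_l,r_{l+1}]$. Every value of $\operatorname{lin}(Y)$ entering $\omega(s,r)$ is a convex combination of values at integers $j\le k$ with $v_k-v_j\le r+2\lambda_0\le r_{l+3}$. Hence $\omega(s,r)\le4\sum_{i\le l+3}O_i$. Young's convolution inequality gives

$$\int_\lambda^\infty\frac{\omega(s,r)^2}{r^2}\,dr\le C\sum_{l\ge0}\frac1{r_l}\Big(\sum_{i\le l+3}O_i\Big)^2\le C_1\sum_l\frac{O_l^2}{r_l},\tag{8}$$

with an absolute constant $C_1\ge1$.

Set $U_l=O_l^2/(8Kr_l)$ and $u_*=\lambda/K$. Applying (7) with $w=2Kr_l$ and $\theta=t/(4Kr_l)$ gives

$$\mathbb P(U_l>u\mid\mathcal F_{j_l})\le2de^{-u},\qquad 0\le u\le u_*.$$

Therefore $\mathbb E_{j_l}e^{(U_l\wedge u_*)/2}\le1+2d$. Successive conditioning and Markov's inequality yield

$$\mathbb P\Big(\sum_l(U_l\wedge u_*)\ge y\Big)\le(1+2d)^Je^{-y/2}.$$

Choose $y=\lambda/(8C_1K)<u_*$. Outside this event, no $U_l$ is truncated, so (8) is at most $\lambda$. A union bound over $k$ finishes the proof when $\lambda=C\{\lambda_0+K\log(2d)L\}$. □

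**Lemma A.4.** *Suppose that $\kappa<\infty$ and $\|\Sigma_k\|\le\lambda_0$. Let $A_k\succeq0$ be adapted, with $\bar V_k=\mathbb E_{k-1}A_k$ and $\operatorname{tr}\bar V_k\le b^2$. Assume that*

$$\mathbb P(\operatorname{tr}A_k>y\mid\mathcal F_{k-1})\le b^{-2}\operatorname{tr}(\bar V_k)\,e^{-y/(12b^2)},\qquad y\ge8b^2.\tag{9}$$

*Let $\mathcal E$ be the event that $\|\bar V(I)\|\le2(\|Q(I)\|+\lambda_0)$ on all integer intervals. Then*

$$\mathbb P\Big(\mathcal E\cap\big\{\mathsf D(\operatorname{lin}(A-\bar V))^2>C(\lambda_0+\kappa b^2\log^2(2d)L)\big\}\Big)\le\eta.$$

**Proof of Lemma A.4:** Put $\rho=100b^2\log(2d)$, $a=\operatorname{tr}A_k$, and $Y=A_k-\bar V_k$. Since $\|Y\|\le a+b^2$, for $|\theta|\le1/\rho$ we have

$$e^{\theta Y}\preceq\mathrm{Id}+\theta Y+\tfrac12\theta^2e^{1+a/\rho}Y^2,\qquad Y^2\preceq2aA_k+2b^2\bar V_k.$$

Integrating (9) gives $\mathbb E_{k-1}e^{a/\rho}\le C$ and

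$$\mathbb E_{k-1}[a^2e^{a/\rho};a>\rho]\le Cb^2\operatorname{tr}(\bar V_k)e^{-\rho/(24b^2)}\le Cb^2\operatorname{tr}(\bar V_k)/d.$$

Splitting at $a=\rho$ therefore yields

$$\mathbb E_{k-1}e^{\theta Y}\preceq\mathrm{Id}+\theta^2H_k,\qquad H_k=C\rho\{\bar V_k+d^{-1}\operatorname{tr}(\bar V_k)\mathrm{Id}\}.$$

Let $\chi_k$ indicate that the inequalities defining $\mathcal E$ hold for all $I\subset(0,k]$. It is predictable and nonincreasing. Thus

$$\|(\chi H)(I)\|\le C\rho(\|Q(I)\|+\lambda_0)\le C\rho\kappa(v(I)+\lambda_0).$$

Apply Lemma A.3 to $\chi_k(A_k-\bar V_k)$ with $K=C\rho\kappa$. On $\mathcal E$, every $\chi_k$ equals one. □

## B Proofs

### B.1 Proofs of Lemma 2.1 and Theorem 2.1

For Lemma 2.1(a), condition (1) holds for all $\lambda>\mathsf D^2$. It also holds at a positive $\mathsf D^2$, by monotone convergence. Since $\omega$ is nondecreasing in $r$, we get $\omega(s,r)^2/r\le\lambda$ for $r\ge\lambda$.

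Part (b) follows from $\omega\le2\sup_s\|\Delta_s\|$, and (c) follows from Minkowski's inequality. For (d), integrate the bound $\omega(s,r)^2\le2\delta^4+2\delta^2(r\wedge v_n)$ against $r^{-2}dr$ over $r\ge\delta^2$. □

For Theorem 2.1, apply Lemma A.1 with $M^{(k)}=M$ and $\Gamma_{kl}=\Gamma_{k\wedge l}$. The matrix

$$R^{(j)}_{kl}=(\Gamma_j-\langle M\rangle_j)+(\Gamma_{k\wedge l}-\Gamma_j)$$

is a sum of two covariance kernels, so (3) holds. □

### B.2 Proof of Theorem 3.1

By scaling, take $\delta=1$. Write $\Delta=\langle M\rangle-Q$.

**Step 1 (Localization):** Let $\Omega(s)=\int_1^\infty\omega(s,r)^2r^{-2}dr$, and let $\tau=\inf\{s:\Omega(s)>1\}\wedge n$. The process $\Omega$ is progressively measurable, so $\tau$ is a stopping time.

When $\tau>0$, continuity of $\Delta$ gives $\omega(\tau,r)\le\liminf_{s\uparrow\tau}\omega(s,r)$. Hence $\Omega(\tau)\le1$ by Fatou's lemma. Also, $\Omega(0)=0$.

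After $\tau$, continue $M$ with an independent Gaussian martingale of covariance $dQ$. The new discrepancy path is $\Delta_{s\wedge\tau}$, whose look-back oscillations after $\tau$ are at most those at $\tau$. On $\{\mathsf D(\Delta)\le1\}$, the martingale is unchanged. We may therefore assume that $\mathsf D(\Delta)\le1$ almost surely.

**Step 2 (A delayed expansion):** Define

$$t(y)=\inf\{s\in[0,n]:v_s\ge y\}\wedge n,\qquad \Delta[y]=\Delta_{t(y)}.$$

In particular, $\Delta[y]=0$ for $y\le0$. Let $m$ range over $m_0,2m_0,4m_0,\dots$, where $m_0\ge81$ is an absolute constant chosen in Step 5. Until then, no constant depends on $m_0$. Put

$$h_{m,i}(x)=(1-|x/m-i|)_+,\qquad P_m(x)=\sum_{i\in\mathbb Z}\Delta[(i-3)m]\,h_{m,i}(x).$$

The function $P_m-P_{2m}$ is piecewise linear on the grid $m\mathbb Z$. Its value at $im$ is

$$D_{m,i}=\begin{cases}\Delta[(i-3)m]-\Delta[(i-6)m],&i\text{ even},\\ \Delta[(i-3)m]-\frac12\Delta[(i-5)m]-\frac12\Delta[(i-7)m],&i\text{ odd}.\end{cases}$$

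Since $P_m$ vanishes on $[0,3m]$, telescoping gives

$$P_{m_0}(x)=\sum_\alpha D_\alpha h_\alpha(x),\qquad 0\le x\le v_n.\tag{10}$$

Here $\alpha=(m,i)$ ranges over the finitely many pairs with $i\ge4$ and $(i-1)m<v_n$.

The matrix $D_\alpha$ is known at the start of the window $(t((i-3)m),t((i-2)m)]$, which has clock length $m$. Let $N_\alpha$ be the martingale of Lemma A.2 on this window. Define the martingales

$$Z_\alpha=\tfrac12D_\alpha N_\alpha,\qquad Z^x=\sum_\alpha h_\alpha(x)Z_\alpha,\qquad M^{(k)}=M-Z^{v_k}.$$

With $\gamma_\alpha=\|D_\alpha\|/\sqrt m$, Lemma A.2 gives

$$\|\langle Z_\alpha\rangle_n\|\le C\gamma_\alpha^2,\qquad \sup_s\|\langle Z_\alpha,M\rangle_s\|\le C\sqrt m\,\gamma_\alpha.\tag{11}$$

Once its window has ended,

$$\|\langle Z_\alpha,M\rangle+\langle M,Z_\alpha\rangle-D_\alpha\|\le Cm^{-1/4}\gamma_\alpha.\tag{12}$$

**Step 3 (The relevant coefficients):** Fix $j\in\{0,\dots,n\}$ and put $x=v_j$. Let $\mathcal A$ consist of the pairs with $(i-3)m\le x<(i+1)m$. For any other pair, either $Z_\alpha$ vanishes up to time $j$ or $h_\alpha$ vanishes on $[x,\infty)$. Thus only $\mathcal A$ contributes to $(M^{(k)})_{k\ge j}$ up to time $j$.

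There are at most four pairs in $\mathcal A$ at each scale. Their coefficients use only clock values in $(x-8m,x]$, so $\|D_\alpha\|\le2\omega(j,8m)$. Therefore

$$\sum_{\alpha\in\mathcal A}\gamma_\alpha^2\le16\sum_m\frac{\omega(j,8m)^2}{m}\le256\,\Omega(j)\le256.\tag{13}$$

**Step 4 (The diagonal block):** If $h_\alpha(x)\ne0$, the clock window of $\alpha$ lies in $(x-4m,x-m)$. It has therefore ended by time $j$. Windows of the same scale are disjoint, as are these windows when their scales differ by a factor of at least four. At most two overlap at any time. By (11) and (13),

$$\|\langle Z^x\rangle_j\|\le2\sum_{\alpha\in\mathcal A}h_\alpha(x)^2\|\langle Z_\alpha\rangle_j\|\le C.\tag{14}$$

Also, $P_{m_0}(x)$ is a convex combination of values $\Delta[y]$ with $x-4m_0<y\le x$. Hence $\|\Delta_j-P_{m_0}(x)\|\le\omega(j,4m_0)\le2\sqrt{m_0}$.

Expand $\langle M-Z^x\rangle_j$. By (10), (12), and (13), the sum of its two cross terms differs from $-P_{m_0}(x)$ by at most $C$ in norm. Together with (14), this proves

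$$\|\langle M^{(j)}\rangle_j-Q_j\|\le C+2\sqrt{m_0}.\tag{15}$$

**Step 5 (Positivity of the future block):** We verify (3) for $\Gamma_{kl}=Q_{k\wedge l}+\lambda\,\mathrm{Id}$, with $\lambda$ an absolute constant. Take vectors $\xi_j,\dots,\xi_n$. Set

$$\xi=\sum_{k\ge j}\xi_k,\qquad \Xi(z)=\mathbf 1\{z>x\}\sum_{k\ge j:\,v_k\ge z}\xi_k,$$

and let $\|\Xi\|_2$ be the norm in $L^2(dz)$. Since $\Sigma_k\succeq(v_k-v_{k-1})\mathrm{Id}$,

$$\sum_{k,l\ge j}\xi_k^\top\Gamma_{kl}\xi_l\ge\xi^\top Q_j\xi+\lambda|\xi|^2+\|\Xi\|_2^2.\tag{16}$$

Writing $h_\alpha(v_k)=h_\alpha(x)+\int_x^{v_k}h_\alpha'$ shows that, up to time $j$,

$$\sum_{k\ge j}\xi_k^\top M^{(k)}=\xi^\top M^{(j)}-Y,\qquad Y=\sum_{\alpha\in\mathcal A}c_\alpha^\top Z_\alpha,\qquad c_\alpha=\int h'_\alpha(z)\Xi(z)\,dz.$$

The function $\sqrt m\,h'_\alpha$ is bounded by $m^{-1/2}$ and has support of length $2m$. Two such functions at scales $m\le m'$ have inner product at most $2\sqrt{m/m'}$ in absolute value. With at most four functions per scale, their Gram matrix has bounded absolute row sums. Consequently,

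$$\sum_{\alpha\in\mathcal A}m|c_\alpha|^2\le C\|\Xi\|_2^2.$$

Combining this with (11), (13), and Cauchy–Schwarz gives

$$\langle Y\rangle_j^{1/2}\le C\sum_{\alpha\in\mathcal A}|c_\alpha|\gamma_\alpha\le Cm_0^{-1/2}\|\Xi\|_2,$$

$$|\langle Y,\xi^\top M\rangle_j|\le C|\xi|\sum_{\alpha\in\mathcal A}\sqrt m\,|c_\alpha|\gamma_\alpha\le C|\xi|\,\|\Xi\|_2.$$

Fix $m_0$ so that $\langle Y\rangle_j\le\frac12\|\Xi\|_2^2$. By (14) and the Kunita–Watanabe inequality, $|\langle Y,\xi^\top Z^x\rangle_j|\le C|\xi|\|\Xi\|_2$ as well. With (15), we obtain

$$\Big\langle\sum_{k\ge j}\xi_k^\top M^{(k)}\Big\rangle_j\le\xi^\top Q_j\xi+C|\xi|^2+C|\xi|\,\|\Xi\|_2+\tfrac12\|\Xi\|_2^2.$$

For a large enough absolute $\lambda$, this is at most the right side of (16). The estimates are pathwise and hold for all $\xi_j,\dots,\xi_n$, so (3) follows.

**Step 6 (The coupling):** Let $\tilde G$ be given by Lemma A.1, and put $G_k=\tilde G_k-\tilde G_0$. Then $G$ has the required law, and

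$$M_k-G_k=Z^{v_k}_k-(\tilde G_k-M^{(k)}_k)+\tilde G_0.$$

The first term is the value of a continuous martingale whose quadratic variation has norm at most $C$, by (14). Given $\mathcal F_k$, the second is centered Gaussian with covariance of norm at most $C$, by (4) and (15). The third is $\mathcal N(0,\lambda\,\mathrm{Id})$.

Each term therefore has moment generating function at most $e^{C|u|^2}$. Hölder's inequality completes the proof. □

### B.3 Proof of Theorem 3.2

**Step 1 (Truncation):** Define

$$\bar X_k=X_k\mathbf 1\{|X_k|\le b\}-\mathbb E_{k-1}[X_k;|X_k|\le b],\qquad \bar V_k=\mathbb E_{k-1}\bar X_k\bar X_k^\top.$$

Then $|\bar X_k|\le2b$, $\operatorname{tr}\bar V_k\le b^2$, and $\bar V_k\preceq V_k$. Moreover, $\operatorname{tr}(V_k-\bar V_k)\le2\mathbb E_{k-1}[|X_k|^2;|X_k|>b]$.

Let $\mathcal E_0$ be the event on which

$$\mathsf D(\operatorname{lin}(V)-Q)\le\delta,\qquad \max_k\Big|\sum_{j\le k}(X_j-\bar X_j)\Big|\le b,\qquad \sum_k\operatorname{tr}(V_k-\bar V_k)\le2b^2.$$

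Doob's and Markov's inequalities give $\mathbb P(\mathcal E_0^c)\le\pi(\delta)+2\ell_2(b)$. We may assume that $\mathbb P(\mathcal E_0)>0$, since otherwise both claims are trivial.

On $\mathcal E_0$, Lemma 2.1(a) and $v(I)\le\|Q(I)\|$ imply

$$\|\bar V(I)\|\le\|V(I)\|\le2(\|Q(I)\|+\delta^2),\qquad \|\Sigma_k\|\le2\|V_k\|+3\delta^2\le\lambda_0,\tag{17}$$

where $\lambda_0=6b^2+3\delta^2$. The resulting bound $\|\Sigma_k\|\le\lambda_0$ is deterministic.

**Step 2 (Continuous interpolation):** Put $\zeta_0=(V_1,\bar V_1)$ and $\zeta_k=(X_k,\bar X_k,V_{k+1},\bar V_{k+1})$, omitting the last two entries when $k=n$. Let $\mathbb B$ be a Brownian motion independent of $\zeta_0$. Using regular conditional distributions, realize the joint law of the $\zeta_k$ recursively, with $\zeta_k$ a Borel function of $\zeta_0,\dots,\zeta_{k-1}$ and $\mathbb B_k-\mathbb B_{k-1}$.

In the filtration generated by $\zeta_0$ and $\mathbb B$, the conditional mean and covariance of $\bar X_k$ are still $0$ and $\bar V_k$. The martingale $M_s=\mathbb E(\sum_k\bar X_k\mid\mathcal F_s)$ is continuous, and $M_k=\sum_{j\le k}\bar X_j$.

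Let $A_k=\langle M\rangle_k-\langle M\rangle_{k-1}$, so that $\mathbb E_{k-1}A_k=\bar V_k$. The paths $\langle M\rangle$ and $\operatorname{lin}(A)$ differ by at most $\max_k\operatorname{tr}A_k$. By Lemma 2.1(b) and (c), on $\mathcal E_0$,

$$\mathsf D(\langle M\rangle-Q)\le\delta+2b+\mathsf D(\operatorname{lin}(A-\bar V))+\big(2\max_k\operatorname{tr}A_k\big)^{1/2}.\tag{18}$$

**Step 3 (Part (i)):** For any stopping time $\tau\in[k-1,k]$,

$$\mathbb E[\operatorname{tr}\langle M\rangle_k-\operatorname{tr}\langle M\rangle_\tau\mid\mathcal F_\tau]=\operatorname{tr}\operatorname{Cov}(\bar X_k\mid\mathcal F_\tau)\le4b^2.$$

Apply Markov's inequality at the successive times when the trace has increased by $8b^2$. For each integer $r\ge1$, this gives

$$\mathbb P(\operatorname{tr}A_k>8b^2r\mid\mathcal F_{k-1})\le\frac{\operatorname{tr}\bar V_k}{8b^2}\,2^{1-r},$$

which implies (9). A union bound gives $\max_k\operatorname{tr}A_k\le Cb^2L$ with probability at least $1-\eta/4$.

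By (17), Lemma A.4 applies with $\eta/4$ in place of $\eta$. Thus, on $\mathcal E_0$ and outside an event of probability at most $\eta/2$, (18) is bounded by

$$\delta'=C\{\delta+\sqrt\kappa\,b\log(2d)\sqrt L\}.$$

Apply Theorem 3.1 with $\delta'$. Chernoff's inequality and a union bound over times and coordinates give

$$\mathbb P\Big(\max_k|M_k-G_k|_\infty>C\delta'\sqrt L,\ \mathsf D(\langle M\rangle-Q)\le\delta'\Big)\le\eta/2.$$

Since $|S_k-M_k|\le b$ on $\mathcal E_0$, part (i) follows.

**Step 4 (Part (ii)):** The Burkholder–Davis–Gundy and Doob inequalities in Hilbert space give

$$\mathbb E(\operatorname{tr}A_k)^2\le C\mathbb E|\bar X_k|^4\le C\mathbb E[|X_k|^4;|X_k|\le b].$$

The Frobenius norm of $A_k$ is at most its trace. By Doob's and Markov's inequalities, outside an event of probability at most $C\ell_4(b)$,

$$\max_k\|(A-\bar V)((0,k])\|\le b^2,\qquad\max_k\operatorname{tr}A_k\le b^2.$$

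Lemma 2.1(b) now bounds (18) by $C(\delta+b)$. Conclude as in Step 3. □

### B.4 Proofs for Section 4

**Proof of Corollary 4.1:** If $\mathsf D=0$, Lemma 2.1(a) gives $Q'=Q$. Otherwise, interpolate $G'$ by a continuous Gaussian martingale with quadratic variation $Q'$, and apply Theorem 3.1 with $\delta=\mathsf D$.

The expected squared maximum of $N$ variables with sub-Gaussian scale $C\mathsf D$ is at most $C\mathsf D^2\log(2N)$. For the first bound, use the $nd$ coordinates. For the second, use a $1/2$-net of the unit sphere with at most $5^d$ points at each time. The last assertion is Lemma 2.1(b). □

**Proof of Corollary 4.2:** Define $T,T^*$ using $X_k$ in place of $\hat X_k$, and let $T^G=\max_k|G_k|_\infty$. Take $\delta'$ as in Step 3 of Section B.3, and put $\tau_1=C\delta'\sqrt L$. Theorem 3.2(i) couples $T$ and $T^G$ within $\tau_1$, except with probability $2\eta$.

The matrices $A_k=X_kX_k^\top$ satisfy (9). By (17), Lemma A.4, and Lemma 2.1(c), we have $\mathsf D(\operatorname{lin}(A)-Q)\le\delta'$ with probability at least $1-2\eta$. Conditional on any such data, Theorem 3.1 couples $T^*$ and $T^G$ within $\tau_1$, except with probability $\eta$.

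On (2), we have $|\hat T-T|\le\epsilon$. A Gaussian union bound also gives $|\hat T^*-T^*|\le\epsilon\sqrt{2L}$ with conditional probability at least $1-\eta$.

Let $F$ be the distribution function of $T$. On a data event of probability at least $1-3\eta$, (2) holds and

$$1-\alpha\le\mathbb P(\hat T^*\le\hat c\mid\text{data})\le F(\hat c+\epsilon\sqrt{2L}+2\tau_1)+4\eta.$$

We may assume that $\alpha+4\eta<1$. On this event, $\hat T>\hat c+\tau$ forces $T$ to exceed its own $1-\alpha-4\eta$ quantile. The rejection probability is therefore at most $\alpha+7\eta$. □

**Proof of Corollary 4.3:** Put $r_j=\mathbb E_jT_j$ and $X_k=W_k+r_k-r_{k-1}$. These are martingale differences with $|X_k|\le3b$, and $|X(I)-W(I)|\le2b$ for every integer interval. Consequently,

$$\mathbb EV(I)=\operatorname{Cov}(X(I))\succeq\tfrac12\operatorname{Cov}(W(I))-4b^2\mathrm{Id}\succeq(\tfrac12\sigma^2|I|-5b^2)\mathrm{Id}.$$

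Let $\ell=\lceil20b^2/\sigma^2\rceil$. Partition time into blocks of lengths in $[\ell,2\ell)$, and let $\Sigma_k$ be the average of $\mathbb EV_j$ over the block containing $k$. Then

$$\frac{\sigma^2}4\mathrm{Id}\preceq\Sigma_k\preceq9b^2\mathrm{Id},\qquad\kappa\le\frac{36b^2}{\sigma^2},\qquad\sup_s\|\operatorname{lin}(\mathbb EV)_s-Q_s\|\le\frac{Cb^4}{\sigma^2}.$$

Since $\operatorname{Cov}(T_j\mid\mathcal F_j)=\mathbb E_jV((j,n])$, the matrices $F_j=\mathbb E_jV((j,n])-\mathbb EV((j,n])$ have norm at most $b^2$. The matrices

$$Y_k=V_k-\mathbb EV_k+F_k-F_{k-1}$$

are martingale differences with $\|Y_k\|\le11b^2$.

Lemma A.3 applies with $H_k=Cb^4\mathrm{Id}$, $K=Cb^4/\sigma^2$, and $\lambda_0=9b^2$. Together with Lemma 2.1(b) and (c), it shows that $\pi(\delta)\le\eta$ for $\delta^2=C(b^4/\sigma^2)\log(2d)L$. Theorem 3.2(i), with $3b$ in place of $b$, gives the claim. □
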